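# Incompleteness of invariant four-body message passing for periodic point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many machine-learning models of materials attach invariant features to the atoms and refine them by message passing. Pozdnyakov and Ceriotti proved that such models are incomplete in three dimensions when the messages contain only distances, and asked whether the same can happen with angles and dihedrals. We show that it can. We construct two non-congruent crystals, made of one element and with twenty atoms per cell, that no network with scalar atomic features and $O(3)$-invariant four-body messages can distinguish, at any depth and any cutoff. The pair exists for every orthorhombic cell. Related pairs, periodic in one or two directions, defeat three-body messages. We also prove matching completeness results. Four-body messages identify every structure that is periodic in one direction. For almost every planar lattice they identify all layers, and for almost every orthorhombic, monoclinic or triclinic lattice five-body messages identify all crystals, whatever the positions of the atoms in the cell.

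## I. Introduction

A model that predicts the properties of a material from its atomic positions should be invariant to translations, rotations, reflections and permutations of identical atoms. A standard way to achieve this is to describe each atom through the shapes of the clusters it forms with $\nu$ neighbors: distances for $\nu=1$, triangles for $\nu=2$, tetrahedra for $\nu=3$ [1–3]. These descriptions lose information. Distinct environments can have the same triangles or tetrahedra [4], and Domina and Ceriotti have recently found environments that agree up to $\nu=7$ [5].

Those degeneracies concern a single central atom. A model can escape them by using the other atoms as centers, and a graph neural network (GNN) can also exchange information between centers. An obstruction for a GNN must therefore involve every atom and survive every layer. Pozdnyakov and Ceriotti [6] found one for $\nu=1$: pairs of finite or periodic structures that are equivalent for all distance-based GNNs, at any cutoff. They left open whether there are similar pairs for networks that use angles, or even dihedrals.

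Later work gave further counterexamples for $\nu=1$ [7,8], and proved completeness on finite clouds for networks that keep a feature for every *pair* or *triple* of points [8–10]. Less is known about many-body messages between features that live on the atoms. Such networks can fail when the cutoff is short [11], and three-body messages are universal on generic configurations under overlap and connectivity conditions [12]. Ref. [5] records $\nu=1$ as the only order at which a degeneracy of whole structures had been found. The closest precedent we know of comes from alloy theory, where the CuPt and D4 orderings of the fcc lattice have the same pair and triplet correlations, and differ at the four-body level [13].

We answer the question of Ref. [6] for both angles and dihedrals, improving each of its periodic counterexamples. We then show that one more neighbor restores completeness, as summarized below. The "ordinary" lattices, defined in Section IV, include almost all of those on which our counterexamples live.

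| Periodic directions | Incomplete, Ref. [6] | Incomplete, this work | Complete, this work |
|---|---|---|---|
| 1 | $\nu=1$ | $\nu=2$ | $\nu=3$, all structures |
| 2 | $\nu=1$ | $\nu=2$ | $\nu=3$, ordinary lattices |
| 3 | $\nu=1$ | $\nu=3$ | $\nu=4$, ordinary lattices |

## II. Weisfeiler-Lehman test for many-body GNNs

A structure is a set of points $\mathbf r_i\in\mathbb R^d$ with labels $l_i$. It is *$p$-periodic* if it is a nonempty finite union of translates of a lattice of rank $p\geq1$, with one label on each translate. Two structures are *congruent* if a label-preserving isometry, proper or improper, maps one onto the other.

Write $\mathbf r_{ij}=\mathbf r_j-\mathbf r_i$, and let $G(\cdot)$ denote the Gram matrix of a tuple of vectors. The Weisfeiler-Lehman (WL) test of order $\nu$ starts from $h_i^0=l_i$ and iterates

$$
h_i^{t+1}=\operatorname{hash}\Big(h_i^t,\ \big\{\!\!\big\{\big(h^t_{j_1},\dots,h^t_{j_\nu},\,G(\mathbf r_{ij_1},\dots,\mathbf r_{ij_\nu})\big)\big\}\!\!\big\}_{j_1,\dots,j_\nu}\Big).\tag{1}
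$$

The hash is injective and is the same for all structures. The indices $j_1,\dots,j_\nu$ run independently over all atoms within a cutoff $R$ of atom $i$, including periodic replicas and $i$ itself, so each order contains the lower ones. We allow $R=\infty$, since each entry of the multiset still has finite multiplicity.

For $\nu=1$ this is the test of Ref. [6]. In general it is the invariant geometric WL test of body order $\nu+1$ considered by Joshi *et al.* [11]. For $\nu=3$ it records the complete shape of each tetrahedron, with all its angles and unsigned dihedrals, together with the current features of its four vertices.

We call two periodic structures *degenerate at order $\nu$* if, for every $R$ and $t$, they contain the same hashes in the same proportions. Suppose that a network updates the features of atom $i$ using only the arguments of Eq. (1), with features in place of hashes. By induction, its features are functions of $h_i^t$. It therefore makes the same per-atom predictions for degenerate structures, whatever its width, depth, nonlinearities and weights.

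At $\nu=2$ this covers Behler-Parrinello networks [1], SOAP power-spectrum models [2], REANN [14], and the hypergraph network of Ref. [12]. At $\nu=3$ it covers arbitrary functions of reflection-invariant four-body ACE descriptors [3], and MACE [15] with scalar messages and correlation order three. It does not cover networks that accumulate angular information on bonds, such as DimeNet, or that pass vectors and tensors between layers.

## III. A counterexample

The construction works in any dimension $d\ge2$. Fix lengths $a_1,\dots,a_d>0$ and identify $\mathbf n\in\mathbb Z^d$ with the point $(a_1n_1,\dots,a_dn_d)$. Set

$$
s(n)=\begin{cases}+1,& n\equiv0,1\pmod 4,\\ -1,& n\equiv2,3\pmod 4.\end{cases}
$$

Consider the following families of points, with $k=1,\dots,d$ and indices taken modulo $d$:

$$
\begin{array}{lll}
X: & \text{all coordinates even}, & \prod_k s(n_k)=1,\\
Y_k: & n_k\text{ odd, the others even},\quad & s(n_k)\,s(n_{k+1})=1,\\
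Z^\pm: & \text{all coordinates odd}, & \prod_k s(n_k)=\pm1.
\end{array}\tag{2}
$$

The two structures are $A^\pm=X\cup Y_1\cup\dots\cup Y_d\cup Z^\pm$. Each of the $d+2$ families is given an arbitrary label, the same for $Z^+$ and $Z^-$. In particular, all atoms may be identical.

For $d=3$, the cell with edges $4a_1,4a_2,4a_3$ contains twenty atoms, whose coordinates $n_1n_2n_3$ are:

| Family | Positions |
|---|---|
| $X$ | 000, 220, 202, 022 |
| $Y_1$ | 100, 102, 320, 322 |
| $Y_2$ | 010, 210, 032, 232 |
| $Y_3$ | 001, 021, 203, 223 |
| $Z^+$ (in $A^+$) | 111, 331, 313, 133 |
| $Z^-$ (in $A^-$) | 333, 113, 131, 311 |

**Theorem 1.** *For every $d\ge2$ and all $a_1,\dots,a_d>0$, the structures $A^+$ and $A^-$ are degenerate at order $\nu=d$ and are not congruent. In particular, there are non-congruent 3-periodic structures in $\mathbb R^3$ that are degenerate at order 3. There are also non-congruent 1-periodic and 2-periodic pairs in $\mathbb R^3$ that are degenerate at order 2.*

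The idea is that an isometry can transfer the minus sign in Eq. (2) to any family, but cannot remove it. A cluster of $d+1$ atoms always misses a family, and the sign can be hidden there. This is a geometric form of the parity argument of Cai, Fürer and Immerman [16].

**Moving the sign.** For $\alpha,\beta\in\{\pm1\}^d$, define the isometry

$$
g_{\alpha\beta}:\quad n_k\mapsto \alpha_k\beta_k\,n_k+1-\alpha_k .\tag{3}
$$

On each axis it is one of the maps $n\mapsto n,\ -n,\ 2-n,\ n+2$. It preserves the parity of $n_k$, and multiplies $s(n_k)$ by $\alpha_k$ if $n_k$ is even and by $\beta_k$ if $n_k$ is odd. It therefore multiplies the products in Eq. (2) by

$$
\chi_X=\prod_k\alpha_k,\qquad \chi_{Y_k}=\beta_k\alpha_{k+1},\qquad \chi_Z=\prod_k\beta_k .\tag{4}
$$

These $d+2$ signs have product one. Conversely, any $d+2$ signs with product one arise in this way: choose $\alpha$ with product $\chi_X$ and set $\beta_k=\chi_{Y_k}\alpha_{k+1}$. Two properties follow.

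(a) *Any $d+1$ families of $A^+$ are mapped onto the corresponding families of $A^-$ by a single isometry.*

If the omitted family is $Z$, take the identity. If it is another family $F$, take $\chi_Z=\chi_F=-1$ and all the other signs positive. For $d=3$, one can use $n_k\mapsto-n_k$ when $Y_k$ is omitted, and $\mathbf n\mapsto(2-n_1,n_2,-n_3)$ when $X$ is omitted.

(b) *The isometries that preserve every family act transitively on each family.*

They include the translations by $4\mathbb Z^d$, and the maps (3) with $\prod_k\alpha_k=1$ and $\beta_k=\alpha_{k+1}$. Modulo $4\mathbb Z^d$, a point of a given family is specified by its signs $s(n_1),\dots,s(n_d)$. On $X$ these signs are multiplied by $\alpha$, and on $Z^\pm$ by $\beta$. Each of these vectors ranges over all sign vectors with product one, which gives transitivity. On $Y_k$, the $d-1$ signs $s(n_j)$ with $j\ne k$ are multiplied by the $\alpha_j$, which can be chosen freely. The remaining sign is fixed by Eq. (2).

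**Degeneracy.** Fix $R$ and let $\nu=d$. We show by induction that $h_i^t$ depends only on the family of $i$, and is the same in both structures. This holds for $t=0$.

Assume it for $t$, and take any $i\in A^+$ and $i'\in A^-$ in corresponding families. Split the multiset in Eq. (1) according to the families $F_1,\dots,F_d$ that contain $j_1,\dots,j_d$. Together with the family of $i$, each part involves at most $d+1$ families. By (a), an isometry maps these onto their counterparts in $A^-$. By (b), we can arrange that it also sends $i$ to $i'$.

This isometry is a bijection between the tuples that contribute to the given part at $i$ and at $i'$. It preserves Gram matrices and the cutoff, and by the induction hypothesis it preserves $h^t$. All parts of the two multisets thus agree, and $h_i^{t+1}=h_{i'}^{t+1}$. Since $i$ and $i'$ were arbitrary members of their families, the induction is complete. Each family has $2^{d-1}$ atoms per cell, so the proportions of the hashes also agree.

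**Non-congruence.** We may ignore the labels. Both structures contain the origin and the grid vectors $\mathbf e_1,\dots,\mathbf e_d$, so their difference vectors generate the whole grid. The linear part of a congruence would preserve the grid and its Voronoi cell, which is a box. In integer coordinates, the congruence would then be a signed permutation of the axes followed by an integer translation.

Now $A^+$ contains the cluster

$$
K=\{\mathbf 0,\ \mathbf e_1,\dots,\mathbf e_d,\ \mathbf e_1+\dots+\mathbf e_d\}.\tag{5}
$$

Hence $A^-$ would contain points $\mathbf q$, $\mathbf q+\epsilon_k\mathbf e_k$ for $k=1,\dots,d$, and $\mathbf q+\sum_k\epsilon_k\mathbf e_k$, for some signs $\epsilon_k$.

We can assume that all coordinates of $\mathbf q$ are even. For $d=2$ the four points are the corners of a grid rectangle, and we name the even corner $\mathbf q$. For $d\ge3$, every atom has $0$, $1$ or $d$ odd coordinates. If $\mathbf q$ had $1$ or $d$, some $\mathbf q+\epsilon_k\mathbf e_k$ would have $2$ or $d-1$, respectively, which is impossible.

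The cluster therefore has one atom in each family, and Eq. (2) requires

$$
\prod_k s(q_k)=1,\qquad s(q_k+\epsilon_k)\,s(q_{k+1})=1\quad(k=1,\dots,d),\qquad \prod_k s(q_k+\epsilon_k)=-1 .
$$

Every factor appears twice on the left-hand sides. Multiplying the equations gives $1=-1$, so no congruence exists.

Appendix A derives the 1-periodic and 2-periodic pairs from the case $d=2$, which completes the proof of Theorem 1.

## IV. Beyond the degenerate orders

We now ask whether a different choice of atoms could defeat a higher order. For a lattice $L$ of rank $p$, let $\Gamma(L)$ be the group of orthogonal maps of its real span that preserve its rational span $\mathbb QL$. These are the coincidence isometries of $L$. We call $L$ *ordinary* if $g^2=1$ for every $g\in\Gamma(L)$. The elements of $\Gamma(L)$ then commute and can be diagonalized simultaneously, so

$$
|\Gamma(L)|\le2^p.\tag{6}
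$$

Suppose that $L$ contains $p$ independent vectors whose nonzero scalar products $G_{ab}$, $a\le b$, are linearly independent over $\mathbb Q$. In this basis any $g\in\Gamma(L)$ has a rational matrix $M$, and $G_{bb}=\sum_{a,c}M_{ab}M_{cb}G_{ac}$. Comparing the coefficients of $G_{aa}$ gives $M_{ab}^2=\delta_{ab}$, so $L$ is ordinary.

Applying this to the conventional cell shows that almost every triclinic, monoclinic or orthorhombic lattice is ordinary, centered or not. The same holds for oblique and rectangular lattices in the plane.

**Theorem 2.** *Let $A\subset\mathbb R^3$ be $p$-periodic with lattice $L$, let $A'$ be any periodic structure not congruent to $A$, and let $R=\infty$. In each of the following cases, some atom of $A$ has a hash $h^t$ that does not occur in $A'$:*

1. *$p=1$, $\nu=3$ and $t=2$;*
2. *$p=2$, $L$ is ordinary, $\nu=3$ and $t=1$;*
3. *$p=3$, $L$ is ordinary, $\nu=4$ and $t=1$.*

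*The last statement holds in $\mathbb R^d$ with $p=d$ and $\nu=d+1$.*

The proof is in Appendix B. No assumption is made on the atomic positions in the cell, or on the lattice of $A'$. For any given pair a sufficiently large finite cutoff is enough, because the two cells contain finitely many atoms.

The cell edges in Theorem 1 are arbitrary, so its counterexamples occur on ordinary lattices. The smallest complete order is therefore exactly $3$ for 1-periodic structures, exactly $3$ for layers with an ordinary lattice, and exactly $4$ for crystals with an ordinary lattice.

Reflection invariance matters in the last case. If messages may also use the *signed* volume of a tetrahedron, the same proof shows that $\nu=3$ suffices on ordinary lattices.

## V. Significance for chemical ML

The counterexamples have small cells and simple bonding patterns. Take $d=3$ and $a_1=a_2=a_3=a$. Each $X$ atom has three $Y$ neighbors at distance $a$, at right angles to each other, and each $Y$ atom has one $X$ neighbor. All other distances are at least $\sqrt2\,a$. Both crystals thus consist of pyramidal $XY_3$ units and separate $Z$ atoms, as in a salt with a pyramidal anion. In $A^+$ the nearest $Z$ atom on the axis of a pyramid faces its base, while in $A^-$ it faces its apex.

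The contrast is sharper for $d=2$ and $a_1=a_2$. Nearest-neighbor bonds divide $A^+$ into isolated squares, and $A^-$ into infinite staircases such as $(0,0),(1,0),(1,-1),(2,-1),\dots$. A three-body network of the form (1) therefore cannot always tell a molecular layer from a polymeric one.

We have not computed electronic energies for these structures, but the obstruction to learning can be stated exactly. In the cubic case the only grid vectors of length $a$ are $\pm\mathbf e_k$, so the argument of Section III shows that $A^-$ contains no cluster congruent to $K$. Grid clusters of bounded diameter have finitely many shapes. A narrow bump function around the shape of $K$ thus defines a smooth, short-ranged five-body potential whose energy per atom is positive for $A^+$ and zero for $A^-$. Every network of order $\nu\le3$ errs by at least half of this difference on one of the two crystals.

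The error also affects large finite samples. Cut equal cubic blocks of cells, with $N$ atoms each, from the two crystals. For a fixed network with finite depth and cutoff and an additive readout, only atoms near the surface contribute differently. The predicted energies differ by $O(N^{2/3})$, whereas the target energies differ by an amount of order $N$.

## VI. Conclusions

The incompleteness found in Ref. [6] persists when angles and unsigned dihedrals are added to the messages between atoms. For periodic structures with an ordinary lattice, which include all 1-periodic structures, we have determined the exact body order at which it disappears.

Two cases are not settled here. We give no exact counterexample with $\nu\ge2$ among finite clouds in $\mathbb R^3$. For special lattices, such as cubic or hexagonal ones, we do not determine the smallest complete order, although Theorem 1 shows that cubic cells require at least $\nu=4$.

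## Appendix A: Counterexamples with one and two periodic directions

Place the pair with $d=2$ in a plane of $\mathbb R^3$. The hashes are unchanged, and a congruence in space would restrict to a congruence in the plane. This gives the 2-periodic example.

For the 1-periodic example we borrow the wrapping idea of Ref. [6]. Choose $a,b>0$ and an integer $P\ge1$, and map

$$
(n_1,n_2)\mapsto\Big(a\,n_1,\ b\cos\frac{\pi n_2}{2P},\ b\sin\frac{\pi n_2}{2P}\Big).
$$

This identifies $n_2$ modulo $4P$, which respects the families. The resulting tubes have $8P$ atoms per period $4a$. Every map $n_k\mapsto\pm n_k+m_k$ with integer $m_k$ induces an isometry of $\mathbb R^3$. Properties (a) and (b) therefore hold for the tubes, and the induction of Section III proves degeneracy at order 2.

A congruence between the tubes must preserve the direction of the first axis, since they are bounded in the transverse directions. It thus splits into an isometry of that axis and one of the transverse plane. Both tubes project onto $a\mathbb Z$ and onto the same regular $4P$-gon. The congruence would then have the form $n_k\mapsto\pm n_k+m_k$, and would lift to a congruence of the planar structures, which we have excluded.

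The 2-periodic example extends to cells of any size. Add to both structures copies of any of their families, at arbitrary heights above the plane and with labels not used in the plane. Any three families still lie over at most three of the original ones, so the proof of degeneracy applies. A congruence would restrict to the original atoms, so the structures remain distinct. Each copy contributes one free parameter.

## Appendix B: Proof of completeness

Suppose that $h_i^1=h_{i'}^1$ for some $i\in A$ and $i'\in A'$, and place both atoms at the origin. The number of atoms within distance $r$ is the same in both structures and grows as $r^p$. Hence $A'$ is also $p$-periodic, with some lattice $L'$. Rotate it so that $L$ and $L'$ span the same subspace $U$, and put $W=U^\perp$.

For a compact group $H\le O(d)$, write $A\sim_HA'$ if each $H$-orbit of labelled $\nu$-tuples contains equally many tuples from $A$ and from $A'$. Tuples have the same Gram matrix exactly when they lie in the same $O(d)$-orbit. The equality of the hashes thus gives $A\sim_{O(d)}A'$. We will reduce this relation to one for a small finite group.

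As is usual for higher-order correlations [17], we use the Fourier transform. Let $\rho_l$ be the sum of the Dirac masses at the atoms with label $l$, and let $\rho_{\mathbf l}=\rho_{l_1}\otimes\dots\otimes\rho_{l_\nu}$. Then $A\sim_HA'$ says that the $H$-averages of $\rho_{\mathbf l}$ and $\rho'_{\mathbf l}$ agree for all $\mathbf l$. These are tempered distributions, so it is equivalent to require that the $H$-averages of their Fourier transforms agree. Poisson summation gives

$$
\hat\rho_l=\sum_{\mathbf k\in L^*}\delta_{\mathbf k}\otimes F_l(\mathbf k+\mathbf w)\,d\mathbf w,\qquad
F_l(\boldsymbol\xi)=\frac1{\operatorname{vol}(U/L)}\sum_{j\in\text{cell},\ l_j=l}e^{-2\pi \mathrm i\,\boldsymbol\xi\cdot\mathbf r_j},\tag{B1}
$$

where $L^*\subset U$ is the dual lattice and $\mathbf w\in W$. In particular, the transforms are locally finite measures.

### 1. Finite groups

*If $A\sim_HA'$ and $|H|<2^\nu$, then $A'=gA$ for some $g\in H$.*

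This is a logarithmic bound of a type familiar in combinatorial reconstruction [18]. We prove it by halving.

Let $\mathcal S,\mathcal S'$ be finite lists of sets, with $1\le|\mathcal S|<2^\nu$. Suppose that each set $T$ with $|T|\le\nu$ is contained in the same number $N(T)$ of members of either list. We claim that the lists have a member in common.

If all members of $\mathcal S$ are equal, the conditions for $|T|\le1$ force every member of $\mathcal S'$ to equal them. This covers $\nu=1$. Otherwise, pick a point $x$ that lies in some members of $\mathcal S$ but not in all. Keep in both lists the members that contain $x$, or in both lists those that do not, so as to leave at most half of $\mathcal S$. The new counts are $N(T\cup\{x\})$ or $N(T)-N(T\cup\{x\})$, and they agree for $|T|\le\nu-1$. The claim follows by induction.

Apply the claim to the lists $(gA)_{g\in H}$ and $(gA')_{g\in H}$ of sets of labelled points. They have the same length. A nonempty $T$ can be written as a $\nu$-tuple, with repetitions. The number of $g$ with $T\subset gA$ is the order of the stabilizer of this tuple times the number of tuples of $A$ in its orbit, so it is the same for $A'$. Hence $g_1A=g_2A'$ for some $g_1,g_2\in H$.

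### 2. Separating the periodic directions

*If $A\sim_{O(d)}A'$ and $\nu>m=\dim W\geq1$, then $A\sim_{O(U)\times O(W)}A'$.*

Fix $\mathbf l$, and write $k\in U^\nu$ and $w\in W^\nu$ for tuples of wave vectors. For a matrix $Q$, take the part of $\hat\rho_{\mathbf l}$ on which $G(k)=Q$, and let $\mu_Q$ be its image under

$$
(k,w)\mapsto G(k+w)=Q+G(w).
$$

Define $\mu_Q'$ in the same way. The hypothesis gives $\sum_Q\mu_Q=\sum_Q\mu'_Q$, where both sums are locally finite. The orbits of $O(U)\times O(W)$ are specified by the pair $(G(k),G(w))$, so we must show that $\mu_Q=\mu'_Q$ for each $Q$.

Both $\mu_Q$ and $\mu_Q'$ are concentrated on $Q+C$, where $C=G(W^\nu)$ consists of matrices of rank at most $m$. Let $Q'\ne Q$. If $Q+G(w)\in Q'+C$, then all minors of size $m+1$ of $Q-Q'+G(w)$ vanish.

These minors are polynomials in $w$, and they are not all identically zero. To see this, diagonalize $Q-Q'$ orthogonally, with a nonzero first entry. In that basis take $G(w)=\lambda\operatorname{diag}(0,1,\dots,1,0,\dots,0)$, with $m$ ones. This is possible because $\nu>m$, and for large $\lambda$ the sum has rank at least $m+1$.

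The tuples $w$ with $Q+G(w)\in Q'+C$ therefore form a Lebesgue null set. By Eq. (B1), $\mu_Q$ and $\mu'_Q$ restrict to zero on $Q'+C$ whenever $Q'\neq Q$. Restricting the equality of the two sums to $Q+C$ now gives $\mu_Q=\mu'_Q$.

### 3. Reduction to the coincidence group

*Let $p=d$ and $\nu\ge d$, and suppose that $\Gamma=\Gamma(L)$ is finite. If $A\sim_{O(d)}A'$, then $A\sim_\Gamma A'$ after an orthogonal transformation of $A'$.*

Here $\hat\rho_{\mathbf l}$ is a discrete measure on $(L^*)^\nu$. Denote its mass at $k$ by $F_{\mathbf l}(k)$, which is zero outside that lattice. If the tuple $k$ spans $\mathbb R^d$, it has trivial stabilizer, and equality of the masses of its orbit reads

$$
\sum_{g\in O(d)}F_{\mathbf l}(gk)=\sum_{g\in O(d)}F'_{\mathbf l}(gk).\tag{B2}
$$

Both sums have finitely many nonzero terms.

Replace $L$ by its finite-index sublattice $\bigcap_{g\in\Gamma}gL$. This changes neither $\Gamma$ nor the measures, and makes $L$ and $L^*$ invariant under $\Gamma$. Let $k\in(L^*)^\nu$ be a spanning tuple. If $F_{\mathbf l}(gk)\ne0$, then $g$ preserves $\mathbb QL^*$. Being orthogonal, it also preserves $\mathbb QL$, so $g\in\Gamma$. The left side of Eq. (B2) therefore equals

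$$
\Phi_{\mathbf l}(k)=\sum_{g\in\Gamma}F_{\mathbf l}(gk).
$$

By Eq. (B1), $\Phi_{\mathbf l}$ is a finite linear combination of characters of the lattice $(L^*)^\nu$. Any such combination that vanishes on the spanning tuples vanishes identically. Indeed, the other tuples lie in the zero set of a nonzero polynomial and have density zero, whereas the mean square over large boxes tends to the sum of the squared moduli of the coefficients.

If all entries of $\mathbf l$ are labels present in $A$, then $\Phi_{\mathbf l}(0)>0$. Hence $\Phi_{\mathbf l}(k)\ne0$ for some spanning $k$. By Eq. (B2), $F'_{\mathbf l}(g_0k)\ne0$ for some $g_0$, which must map $\mathbb QL^*$ onto $\mathbb QL'^*$.

Replace $A'$ by $g_0^{-1}A'$. The two lattices now have the same rational span, and we replace both by $\bigcap_{g\in\Gamma}g(L\cap L')$. For every $\mathbf l$, Eq. (B2) gives $\Phi_{\mathbf l}=\Phi'_{\mathbf l}$ on the spanning tuples of the common dual lattice, and hence on all its tuples. The $\Gamma$-averages of the Fourier transforms thus agree, as required.

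### 4. Proof of Theorem 2

In each case we choose an atom $i\in A$, assume that its hash occurs at $i'\in A'$, and deduce that the structures are congruent.

**Crystals.** Any atom $i$ will do. Step 3 gives $A\sim_\Gamma A'$, and Eq. (6) gives $|\Gamma|\le2^d<2^\nu$ for $\nu=d+1$. Step 1 yields a congruence.

If $d=3$ and signed volumes are available, we start instead from $A\sim_{SO(3)}A'$. Step 3 applies unchanged with $SO(3)$ and $\Gamma\cap SO(3)$. The latter group has at most four elements, because the inversion belongs to $\Gamma$. Thus $\nu=3$ suffices, as stated in Section IV.

**Layers.** Choose $i$ at maximal height along $W$, so that all heights $z_j$ in $A$ are nonpositive. Step 2 gives $A\sim_{O(U)\times O(W)}A'$. The products $z_jz_{j'}$ are nonnegative in $A$, and therefore also in $A'$. After a reflection, all heights in $A'$ are nonpositive too.

The orbit of a triple now determines its three heights and the Gram matrix of its projections onto $U$. Project both structures onto $U$, appending each height to the label of its atom. The projected structures satisfy $\sim_{O(2)}$. They may have several labels at one position, which affects neither Step 1 nor Step 3. Since $|\Gamma|\le4<2^3$, these steps give a congruence of the projections. It preserves heights, so it lifts to a congruence of $A$ and $A'$.

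**One periodic direction.** For each atom $j$, let $\mathbf c_j\in W$ be the mean of the transverse displacements $\mathbf r_{jk}^\perp$ over the atoms $k$ in one period. This vector points from $j$ to the central axis of the structure.

Its squared length is the limit, as $r\to\infty$, of the mean of $\mathbf r_{jk}^\perp\cdot\mathbf r_{jk'}^\perp$ over pairs $k,k'$ whose axial displacements from $j$ have length at most $r$. This mean is determined by the counts of tuples in the orbits of $H=O(U)\times O(W)$. By Step 2, atoms of $A$ or $A'$ with the same hash $h^1$ therefore have the same $|\mathbf c_j|$.

Choose $i$ with $\mathbf c_i\ne0$ if possible, and suppose that $h_i^2=h_{i'}^2$. Relabel both structures by $h^1$, which is a periodic labelling. Step 2 gives $A\sim_HA'$ for these new labels.

If every $\mathbf c_j$ in $A$ vanishes, then $A$ lies on the line $U$, and so does $A'$. In this case $A\sim_{O(U)}A'$ with $|O(U)|=2$, and Step 1 applies.

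Otherwise, rotate $A'$ about $U$ so that $\mathbf c_{i'}=\mathbf c_i=\mathbf c\neq0$. Every atom $j$ of either structure satisfies $\mathbf c_j=\mathbf c-\mathbf r_j^\perp$, and hence

$$
2\,\mathbf c\cdot\mathbf r_j^\perp=|\mathbf c|^2+|\mathbf r_j^\perp|^2-|\mathbf c_j|^2 .
$$

The right side is determined by the label and the $H$-orbit of the atom. Consider two labelled triples, taken from either structure, that lie in the same $H$-orbit. Their transverse components have equal Gram matrices even after $\mathbf c$ is appended to them. The triples are therefore related by the stabilizer $H_{\mathbf c}$ of $\mathbf c$ in $H$, and so $A\sim_{H_{\mathbf c}}A'$.

The group $H_{\mathbf c}$ is generated by the reversal of $U$ and the reflection of $W$ that fixes $\mathbf c$. It has $4<2^3$ elements, and Step 1 completes the proof.

## References

1. J. Behler and M. Parrinello, Phys. Rev. Lett. **98**, 146401 (2007).
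2. A. P. Bartók, R. Kondor, and G. Csányi, Phys. Rev. B **87**, 184115 (2013).
3. R. Drautz, Phys. Rev. B **99**, 014104 (2019).
4. S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, and M. Ceriotti, Phys. Rev. Lett. **125**, 166001 (2020).
5. M. Domina and M. Ceriotti, arXiv:2607.26984 (2026).
6. S. N. Pozdnyakov and M. Ceriotti, Mach. Learn.: Sci. Technol. **3**, 045020 (2022); arXiv:2201.07136.
7. Z. Li, X. Wang, Y. Huang, and M. Zhang, NeurIPS (2023); arXiv:2302.05743.
8. V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, and P. Barceló, NeurIPS (2023); extended version arXiv:2303.12853.
9. S. Hordan, T. Amir, S. J. Gortler, and N. Dym, AAAI (2024); arXiv:2301.13821.
10. Z. Li, X. Wang, S. Kang, and M. Zhang, ICLR (2025); arXiv:2402.04836.
11. C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, and P. Liò, ICML (2023); arXiv:2301.09308.
12. P. Ming and H. Wang, arXiv:2609.00528 (2026).
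13. C. Wolverton and A. Zunger, Phys. Rev. B **57**, 2242 (1998).
14. Y. Zhang, J. Xia, and B. Jiang, Phys. Rev. Lett. **127**, 156002 (2021).
15. I. Batatia, D. P. Kovács, G. N. C. Simm, C. Ortner, and G. Csányi, NeurIPS (2022); arXiv:2206.07697.
16. J.-Y. Cai, M. Fürer, and N. Immerman, Combinatorica **12**, 389 (1992).
17. F. A. Grünbaum and C. C. Moore, Acta Cryst. A **51**, 310 (1995).
18. N. Alon, Y. Caro, I. Krasikov, and Y. Roditty, J. Combin. Theory Ser. B **47**, 153 (1989).
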